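\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\title{Three-Bus and Radial AC Optimal Power Flow Instances with No Semidefinite Representation of the Convex Hull}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alternating current optimal power flow (AC OPF) is usually convexified in the space of voltage products, where its nonconvexity lies in the $2\times2$ minors of a Hermitian matrix. Kocuk, Dey and Sun showed that the convex hull of one edge minor over a box is second-order cone representable. In this paper, we ask how much more of the problem can be convexified exactly in this space, allowing semidefinite constraints of any size and any number of auxiliary variables. Two-bus instances always can be. We give a three-bus instance, with adjustable injections and one binding apparent power limit, whose convex hull has no semidefinite representation, and we show that this persists under all small perturbations of the data. We also give a radial example with five buses. For suitable data, the same failure occurs on every connected network that has a cycle, a bus of degree at least four, or at least eleven buses. On a ten-bus tree it occurs for the edge minors alone, over suitable boxes of arbitrarily small size. The two small examples rest on a new obstruction, which comes from planar faces of the hull that change discontinuously.
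\end{abstract}

\section{Introduction}

\subsection{Approaches to convexifying the AC optimal power flow problem}

Global methods for alternating current optimal power flow (AC OPF) obtain their dual bounds from convex relaxations in the products of bus voltages. The strongest convex relaxation in these variables is the convex hull of the feasible set. A conic solver can use this hull only if it has a conic description, so it is important to know when such a description exists. The related literature falls into three groups: relaxations of the whole problem, exact hulls of small substructures, and impossibility results.

The first group includes the second-order cone programming (SOCP) relaxation \cite{Jabr} and the semidefinite programming (SDP) relaxation \cite{Bai,LavaeiLow}. Lesieutre et al.\ \cite{LMBD} found a three-bus instance on which one apparent power limit makes the SDP relaxation inexact. Their example defeats one particular relaxation, and larger SDPs from the moment hierarchy solve it \cite{Josz}. This leaves open whether some SDP describes the whole convex hull of such an instance.

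In the second group, Kocuk, Dey and Sun \cite{KDS} replace the rank constraint by the vanishing of all $2\times2$ minors, and convexify the minors one at a time over a box. They prove second-order cone representability for the hull of an edge minor, and for the hull of the real or the imaginary part of a cycle minor. Other constraint sets on a single line are studied in \cite{CAO,CHV,LiVittal}. The results of \cite{KDS} were later extended to any one bipartite bilinear equation \cite{DSW}, and then to any one quadratic equation over a polytope \cite{SantanaDey}. The next step in this program would be to convexify all the constraints on a triangle or a small tree together, using SDP constraints if necessary.

The third group comes from real algebraic geometry. Scheiderer proved that closed convex hulls of semialgebraic curves are semidefinite representable \cite{SchCurves}, and that some convex semialgebraic sets are not \cite{SchShadows}. Further negative examples include sets of separable states \cite{Fawzi} and the copositive cones of order at least five \cite{BKT}. These results suggest that large networks should have non-representable hulls, but they do not reach the smallest networks. The explicit examples reported in \cite{Sch24} have dimension at least eleven, whereas a three-bus network has only nine lifted variables.

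\subsection{Our contributions}

We show that the program of exact conic convexification cannot be carried out in general beyond a single line.

Our main example has three buses with adjustable injections and the usual voltage range $[0.9,1.1]$. Only one line limit needs to bind. The convex hull of this instance is not the projection of the feasible set of any SDP, and the same is true for all nearby data. More generally, we identify a pattern of three active constraints on a cycle that rules out a semidefinite representation whenever it occurs at a feasible point where the other constraints are slack (Theorem~\ref{thm:cycle}). Three buses is the minimum (Proposition~\ref{prop:two}).

Radial networks do not escape. We give an example on a star with four identical lines and a zero-injection hub (Theorem~\ref{thm:star}). We then prove that every connected network has a non-representable instance, with the possible exception of trees that have at most ten buses and maximum degree at most three (Theorem~\ref{thm:all}). In the setting of \cite{KDS}, with only minors and variable bounds, we show that the nine edge minors of a certain tree can have a non-representable joint hull (Theorem~\ref{thm:box}).

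The three-bus and five-bus results follow from a new obstruction (Theorem~\ref{thm:ellipse}). For the larger trees we adapt Scheiderer's local method. All the results concern exact descriptions of the hull. They do not exclude good approximations, or exactness for one fixed cost function.

Section~\ref{sec:opf} fixes the model. Section~\ref{sec:obs} states the two obstructions, which are proved in the appendices. Section~\ref{sec:net} applies them to power networks, and Section~\ref{sec:concl} lists the cases that remain open.

\section{AC Optimal Power Flow Problem}\label{sec:opf}

We use the model of \cite{KDS}. The network is a connected graph with buses $\mathcal B$ and lines $\mathcal L$. Line $(i,j)$ has impedance $z_{ij}\ne0$ and contributes the entry $Y_{ij}=G_{ij}+\ii B_{ij}=-1/z_{ij}$ to the admittance matrix. The diagonal entry $G_{ii}+\ii B_{ii}$ is the shunt admittance at bus $i$ minus $\sum_{j\in\delta(i)}Y_{ij}$, where $\delta(i)$ is the set of neighbors of $i$.

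For a vector $V$ of complex voltages, let $x(V)$ collect the real numbers $c_{ii},c_{ij},s_{ij}$ defined by
\[
c_{ii}=|V_i|^2\quad(i\in\mathcal B),\qquad
c_{ij}-\ii s_{ij}=V_iV_j^*\quad((i,j)\in\mathcal L).
\]
The lifted feasible set $\F$ consists of the vectors $x(V)$ that satisfy
\begin{subequations}\label{opf}
\begin{align}
&p_i^{\min}\le p_i^d+G_{ii}c_{ii}+\sum_{j\in\delta(i)}(G_{ij}c_{ij}-B_{ij}s_{ij})\le p_i^{\max}&&i\in\mathcal B,\label{real}\\
&q_i^{\min}\le q_i^d-B_{ii}c_{ii}-\sum_{j\in\delta(i)}(B_{ij}c_{ij}+G_{ij}s_{ij})\le q_i^{\max}&&i\in\mathcal B,\label{reactive}\\
&\underline V_i^2\le c_{ii}\le\overline V_i^2&&i\in\mathcal B,\label{voltage}\\
&|Y_{ij}|^2\big((c_{ii}-c_{ij})^2+s_{ij}^2\big)\le(S_{ij}^{\max})^2&&i\in\mathcal B,\ j\in\delta(i).\label{line}
\end{align}
\end{subequations}
Here $p_i^d,q_i^d$ are the loads, and the middle terms of \eqref{real} and \eqref{reactive} are the generator outputs $p_i^g,q_i^g$. At a bus without a generator, the limits on these outputs are zero. We assume $\underline V_i>0$. Constraint \eqref{line} is the apparent power limit at end $i$ of line $(i,j)$. In terms of voltages it reads $|Y_{ij}||V_i||V_i-V_j|\le S_{ij}^{\max}$. The set $\F$ is compact and semialgebraic.

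\begin{dfn}
A set is \emph{semidefinite representable (SDr)} if it is an affine image of $\{\zeta:A(\zeta)\succeq0\}$ for some affine map $A$ into the real symmetric matrices of some order.
\end{dfn}

Second-order cone representable sets are SDr, and so are affine images, affine sections and finite intersections of SDr sets. If $\conv(\F)$ is not SDr, there are three consequences.
\begin{enumerate}
\item The hull in the full matrix variable $X=VV^*$ is not SDr either, because it projects onto $\conv(\F)$.
\item Every SDP relaxation whose constraints do not depend on the objective has a gap for some objective that is linear in $x$. Otherwise the closure of its projection would be $\conv(\F)$, and the closure of an SDr set is SDr \cite{GouveiaNetzer}. This applies to each level of the moment hierarchy.
\item After any finite amount of spatial branching, some leaf still has a hull that is not SDr. This is because the convex hull of finitely many compact SDr sets is SDr \cite{HeltonNie}.
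\end{enumerate}

\section{Obstructions to Semidefinite Representability}\label{sec:obs}

\subsection{New approach: ellipses that osculate a constraint}

Our first obstruction applies to a set that is cut out of a manifold by an inequality $y\ge0$. It requires a family of ellipses on the manifold, one of which has third-order contact with the boundary $y=0$. As usual, \emph{Nash} means real analytic and semialgebraic.

\begin{thm}\label{thm:ellipse}
Let $S\subset\R^n$ be compact and semialgebraic, and let $M$ be a Nash manifold. Let $\Phi:M\to\R^n$ and $y:M\to\R$ be Nash maps such that $dy$ vanishes nowhere, and $\Phi(\omega)\in S$ if and only if $y(\omega)\ge0$. Let $\gamma(\omega,\mu,t)\in M$ be analytic near a point $(\omega_0,\mu_0,0)\in M\times\R^2\times\R$, with $\gamma(\omega,\mu,0)=\omega$. Put $\psi=y\circ\gamma$ and assume the following.
\begin{enumerate}
\item[(A)] For each $(\omega,\mu)$, the curve $t\mapsto\Phi(\gamma(\omega,\mu,t))$ is injective and lies on an ellipse $E$ such that $\conv(S)\cap\aff(E)=\conv(S\cap E)$.
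\item[(B)] At $(\omega_0,\mu_0,0)$ we have
\[
\psi=\psi_t=\psi_{tt}=0,\qquad \psi_{ttt}\ne0,\qquad
\det\frac{\partial(\psi_t,\psi_{tt})}{\partial\mu}\ne0 .
\]
\end{enumerate}
Then $\conv(S)$ is not SDr.
\end{thm}

The proof is in Appendix~\ref{app:ellipse}. Its idea is as follows. By (B), some nearby ellipse meets $S$ locally in an arc and an isolated point. An arbitrarily small perturbation removes the isolated point, and a chord that cuts it off becomes a valid inequality for the perturbed section. A semidefinite representation would supply sum-of-squares certificates for these chords. The arc keeps the certificates bounded. Analytic continuation then carries them to the isolated point, where the inequality is false.

We will verify the equality in (A) by exhibiting a face. Suppose that affine functions $h_1,\dots,h_m$ vanish on $E$, and that each is nonnegative on the part of $S$ where the earlier ones vanish. Suppose also that their common zeros in $S$ lie on $E$. A convex combination of points of $S$ that lies in $\aff(E)$ can then use only these common zeros, and the equality follows.

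\subsection{Two coupled voltage magnitudes}

The second obstruction needs more variables, but no line limit. It applies to a set of vectors whose coordinates include $c_{11},c_{22},c_{12}$. We write $v_i=\sqrt{c_{ii}}$.

\begin{prop}\label{prop:coupled}
Let $\mathcal A_1,\mathcal A_2$ be linear spaces of analytic functions on an open interval around $1$, with $\dim\mathcal A_1\ge7$ and $\dim\mathcal A_2\ge5$. Every neighborhood of $1$ contains nondegenerate compact intervals $I_1,I_2$ with the following property. The hull $\conv(S)$ is not SDr for any compact semialgebraic set $S$ such that
\begin{enumerate}
\item[(i)] $v_1\in I_1$, $v_2\in I_2$ and $c_{12}\le v_1v_2$ on $S$;
\item[(ii)] for $f\in\mathcal A_i$, the function $f(v_i)$ agrees on $S$ with an affine function;
\item[(iii)] every $(v_1,v_2)\in I_1\times I_2$ occurs at a point of $S$ with $c_{12}=v_1v_2$.
\end{enumerate}
\end{prop}

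The proof, in Appendix~\ref{app:coupled}, uses the local scaling method of \cite{SchShadows,Fawzi}. It also uses a positive separable-plus-quadratic polynomial that is not a sum of squares. Such polynomials were studied by Ahmadi, Dibek and Hall \cite{ADH}.

\section{Analysis of Networks}\label{sec:net}

\subsection{Two buses}

We first record that a single line causes no difficulty. The argument combines the treatment of edge minors in \cite{KDS} with the following theorem of Scheiderer \cite{SchCurves}: the closed convex hull of a semialgebraic set of dimension at most one is SDr.

\begin{prop}\label{prop:two}
For every two-bus instance, $\conv(\F)$ is SDr.
\end{prop}

\begin{proof}
Let $P\subset\R^4$ be the polytope given by \eqref{real}--\eqref{voltage} and $|c_{12}|,|s_{12}|\le\overline V_1\overline V_2$. Let $D$ be the convex subset of $P$ where \eqref{line} holds, and let $O$ be the open cone of positive definite Hermitian $2\times2$ matrices. Then $\F=D\cap\partial O$, and
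\[
\conv(\F)=\operatorname{cl}(O)\cap\conv(D\setminus O).
\]
Indeed, if $x\in O$ is a convex combination of points of $D\setminus O$, we can move each of these points toward $x$ until it reaches $\partial O$. It thus suffices to show that the extreme points of the compact set $\conv(D\setminus O)$ form a set of dimension at most one.

Through any $x\notin O$ there is a hyperplane that misses $O$. Hence no extreme point is the center of a two-dimensional disc in $D$. We distinguish three cases.

If neither line limit is active, an extreme point must lie on an edge of $P$. If only the limit at end $i$ is active, then $(c_{ii}-c_{12},s_{12})$ lies on a circle. Fixing this pair cuts a polygon out of $P$, and the extreme point lies on an edge or vertex of that polygon. If both limits are active, then $(c_{11}-c_{12},c_{22}-c_{12},s_{12})$ lies in a set of dimension at most one, and fixing this triple defines a straight line. A straight line contains at most two extreme points, so each case contributes a set of dimension at most one.
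\end{proof}

\subsection{Three buses and networks with a cycle}

\begin{thm}\label{thm:cycle}
Suppose that a cycle of the network contains the line $(i,j)$ and a third bus $k$, and that $S_{ij}^{\max}>0$. Suppose that there is a feasible voltage vector $V^0$ at which
\begin{enumerate}
\item[(i)] the apparent power limit at end $i$ of line $(i,j)$ is active;
\item[(ii)] each of $|V_j^0|$ and $|V_k^0|$ equals one of its bounds, which may coincide;
\item[(iii)] all remaining inequalities in \eqref{opf} are strict.
\end{enumerate}
Then $\conv(\F)$ is not SDr.
\end{thm}

\begin{proof}
Split the cycle into $\{i\}$, $\{j\}$ and the remaining path. Extend these parts to a spanning forest with three trees, rooted at $i$, $j$ and $k$. Any two of the trees are joined by a line. The function
\[
h_1=\sum_{(l,m)\text{ in the forest}}\big|V_l/V_l^0-V_m/V_m^0\big|^2
\]
is linear in $x$ and nonnegative on $\F$. It vanishes exactly when each voltage keeps the same ratio to the voltage at its root as in $V^0$. On such vectors, every Hermitian form in $(V_i,V_j,V_k)$ is a linear function of $x$. Let $h_2,h_3$ be the slacks in the active voltage bounds at $j$ and $k$. Up to a common phase, the vectors with $h_1=h_2=h_3=0$ are determined by
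\[
V_j=V_j^0,\qquad V_k=wV_k^0,\qquad V_i=zV_j^0,\qquad |w|=1,\ z\in\mathbb C .
\]
Let $\Phi(z,w)=x(V)$. By (iii), near the point given by $V^0$ we have $\Phi(z,w)\in\F$ if and only if
\[
y:=T^2-|z(z-1)|^2\ge0,\qquad\text{where } T=\frac{S_{ij}^{\max}}{|Y_{ij}||V_j^0|^2}.
\]

\emph{Condition (A).} For $\mu\in\mathbb C\cong\R^2$, define
\[
\gamma((z,w),\mu,t)=\big(z+\mu(e^{\ii t}-1),\ we^{\ii t}\big).
\]
Then $\Phi\circ\gamma$ is affine in $(\cos t,\sin t)$. The variables of a line between the trees of $j$ and $k$ determine $e^{\ii t}$, so this curve traces an ellipse $E$. Within $h_1=h_2=h_3=0$, the ellipse is the zero set of
\[
h_4=\Big|V_i-(z-\mu)V_j-\frac{\mu V_j^0}{wV_k^0}V_k\Big|^2,
\]
which is linear in $x$ there. This proves (A).

\emph{Condition (B).} The curve $|z(z-1)|=T$ is a Cassini oval. It has no isolated points, and $\nabla y\ne0$ on it except possibly at $z=1/2$. It is bounded and algebraic, so it contains no line segment. It contains no circular arc either. To see this, substitute $z=a+be^{\ii t}$ with $b\ne0$. The coefficient of $e^{2\ii t}$ in $|z(z-1)|^2$ is $b^2a^*(a^*-1)$. If the function is constant, then $a\in\{0,1\}$, and both $|z|$ and $|z-1|$ are constant on the circle, which is impossible.

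Hence the curvature is nonconstant on every smooth arc. After an arbitrarily small move along the oval, we reach a smooth point $z_0$ where the curvature and its derivative are both nonzero. Let $M$ be a small neighborhood of $\omega_0=(z_0,1)$, and choose $\mu_0$ so that $z_0-\mu_0$ is the center of curvature. The osculating circle has contact of order exactly three, so $\psi=\psi_t=\psi_{tt}=0$ and $\psi_{ttt}\ne0$.

Finally, at $t=0$ we have
\[
\psi_t=\langle\nabla y,\ii\mu\rangle,\qquad
\psi_{tt}=\nabla^2y(\ii\mu,\ii\mu)-\langle\nabla y,\mu\rangle .
\]
The number $\nu=\langle\nabla y,\mu_0\rangle$ is nonzero because $\mu_0$ is normal to the oval. Varying $\mu$ in the direction $\mu_0$ changes $(\psi_t,\psi_{tt})$ at the rate $(0,\nu)$. Varying it in the direction $\ii\mu_0$ changes $\psi_t$ at the rate $-\nu$. The Jacobian is therefore nonsingular, and Theorem~\ref{thm:ellipse} applies.
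\end{proof}

The proof is unchanged if we add angle bounds, or bounds on $c_{ij}$ and $s_{ij}$, that are strict at $V^0$. Ordinary per-unit data satisfy the hypotheses.

\begin{cor}\label{cor:three}
Consider a triangle with voltage range $[0.9,1.1]$ at each bus, $|Y_{13}|=10$, and limit $S^{\max}=1$ at both ends of line $(1,3)$. Let the other data be arbitrary, provided that the generation limits and the limits on the other two lines are strict at $V^0=(0.9,\,0.9,\,1)$. Then $\conv(\F)$ is not SDr, and the same holds for all sufficiently close data.
\end{cor}

\begin{proof}
The apparent power on line $(1,3)$ is $1$ at bus $3$ and $0.9$ at bus $1$. Apply Theorem~\ref{thm:cycle} with $(i,j,k)=(3,1,2)$. For perturbed data, take $V_1^0=\underline V_1$ and $V_2^0=\underline V_2$, and let $V_3^0$ be the real root near $1$ of $|Y_{13}|V_3(V_3-\underline V_1)=S_{31}^{\max}$.
\end{proof}

The objectives that expose a gap in this example are linear in the lifted variables. If lines of zero capacity are allowed, they can be made to depend on real generation alone.

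\begin{cor}\label{cor:dispatch}
There is a seven-bus instance, with four lines of zero capacity, for which the convex hull of the feasible dispatches $p^g\in\R^7$ is not SDr. Hence every SDP relaxation with cost-independent constraints has a gap for some linear generation cost, where coefficients of either sign are allowed.
\end{cor}

\begin{proof}
In the triangle above, fix $|V_1|=|V_2|=0.9$, use no shunts, and take $G_{ij}B_{ij}\ne0$ on all lines. Make the unspecified limits so large that they never bind. Theorem~\ref{thm:cycle} still applies.

Now give each of the three lines its own copies of its end buses, and add a further copy of bus $3$ with unit shunt conductance. Connect the copies of each bus by zero-capacity lines, which force equal voltages and carry no power. The real injection at the last copy equals $c_{33}$. Given the $c_{ii}$, the real injections at the two ends of an original line determine its $c_{ij}$ and $s_{ij}$. So the set of dispatches is affinely isomorphic to the set $\F$ of the triangle.
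\end{proof}

\subsection{A radial network with five buses}

Consider a star with hub $0$ and leaves $1,\dots,4$, in which line $(0,j)$ has impedance $z_j$. The hub has no generator, load or shunt. Its balance equations are therefore equivalent to
\begin{equation}\label{kcl}
\sum_{j=1}^4(V_j-V_0)/z_j=0 .
\end{equation}
When the impedances are equal, \eqref{kcl} holds at the vector $V^0$ with entries
\[
V_0^0=1,\qquad V_1^0=1.1\,\frac{7+\ii}{\sqrt{50}},\qquad V_2^0=0.9\,\frac{7-\ii}{\sqrt{50}},\qquad V_3^0=0.95-0.01\ii,
\]
and $V_4^0=4-V_1^0-V_2^0-V_3^0\approx1.070-0.018\ii$.

\begin{thm}\label{thm:star}
Let the four impedances be equal, and let every voltage range be $[0.9,1.1]$. Give line $(0,3)$ the limit $|V_3^0-1|/|z_3|$ at both ends. Suppose that the generation limits at the leaves and the other line limits are strict at $V^0$. Then $\conv(\F)$ is not SDr. This persists under small changes of the impedances, voltage bounds and line limits.
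\end{thm}

\begin{proof}
Let $M$ be a small neighborhood of $V^0$ in the manifold defined by \eqref{kcl}, $V_1=V_1^0$ and $|V_2|=0.9$, and let $\Phi(V)=x(V)$. Since $|V_3^0|<|V_0^0|$, only the hub end of line $(0,3)$ is active at $V^0$. Feasibility on $M$ is thus equivalent to
\[
y:=1-\frac{|V_0|^2|V_3-V_0|^2}{|V_3^0-1|^2}\ge0 .
\]
We have $dy\ne0$ because $V_3$ varies freely on $M$.

\emph{The curves.} Let $r\in\R^4$ satisfy $\sum_jr_j=0$ and $r_2,r_3,r_4>0$. Put $R=(0,z_1r_1,\dots,z_4r_4)$, which satisfies \eqref{kcl}. For $V\in M$, define
\[
a_1=\frac{R_1}{V_1},\quad a_2=\frac{R_2}{V_2},\quad a_3=\frac{R_3}{V_3-V_0},\qquad
\alpha=\frac{a_1}{a_1-a_2},\quad \beta=\frac{a_1-a_3}{a_1-a_2},
\]
and
\[
\gamma(V,r,t)=V+(e^{\ii t}-1)\,\frac{a_1V-R}{a_1-a_2}.
\]
Along this curve, $V_1$ is constant and $V_2$ is multiplied by $e^{\ii t}$. The quantities $V_0$ and $V_3-V_0$ are multiplied by $1+\alpha(e^{\ii t}-1)$ and $1+\beta(e^{\ii t}-1)$, respectively. With $\phi(\alpha)=|\alpha|^2-\Re\alpha$, we have
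\begin{equation}\label{modulus}
|1+\alpha(e^{\ii t}-1)|^2=1-2\,\Im\alpha\,\sin t+2\phi(\alpha)(1-\cos t).
\end{equation}
We work near
\[
r^0=\big(-1.1\sqrt{50},\ 0.9\sqrt{50},\ 0.52,\ \sqrt2-0.52\big),
\]
keeping $r_2$ fixed and using $\mu=(r_1,r_3)$ as the parameter. At $(V^0,r^0)$, the triple $(a_1,a_2,a_3)$ is proportional to $(-7+\ii,\ 7+\ii,\ -10+2\ii)$. Hence
\begin{equation}\label{values}
\alpha=\frac{7-\ii}{14},\qquad \beta=\frac{-3+\ii}{14},\qquad
\phi(\alpha)=-\frac{12}{49},\qquad \phi(\beta)=\frac{13}{49}.
\end{equation}

\emph{Condition (A).} The curve $\Phi\circ\gamma$ is affine in $(\cos t,\sin t)$. By \eqref{values}, $\Im\alpha\,\phi(\beta)\ne\Im\beta\,\phi(\alpha)$. So by \eqref{modulus}, the two linear functions $|V_0|^2$ and $|V_3-V_0|^2$ of $x$ determine $(\cos t,\sin t)$, and the curve traces an ellipse $E$.

For any feasible voltage vector $W$, put $d_j=(W_j-W_0V_j/V_0)/z_j$. Applying \eqref{kcl} to $V$ and $W$ gives $\sum_jd_j=0$. The Cauchy--Schwarz inequality then yields
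\[
h:=\sum_{j=1}^4\frac{|d_j|^2}{r_j}
=\sum_{j=2}^4\frac{|d_j|^2}{r_j}-\frac{|d_2+d_3+d_4|^2}{r_2+r_3+r_4}\ \ge\ 0 .
\]
Equality holds exactly when $d$ is a complex multiple of $r$, that is, when $W$ lies in the span of $V$ and $R$. Since $a_1\ne a_2$, a vector in this span is determined by $(W_1,W_2)$. The function $h$ is linear in $x(W)$. Together with the slacks in $c_{11}\le1.1^2$ and $c_{22}\ge0.9^2$, it therefore cuts out $\F\cap E$. This proves (A).

\emph{Condition (B).} At $V=V^0$, formula \eqref{modulus} gives $\psi=2f_1t-f_2t^2+O(t^3)$, where
\[
f_1=\Im\alpha+\Im\beta,\qquad f_2=\phi(\alpha)+\phi(\beta)+4\,\Im\alpha\,\Im\beta .
\]
Both vanish at the values \eqref{values}. There, the coefficient of $t^3$ is
\[
2\big(\Im\alpha\,\phi(\beta)+\Im\beta\,\phi(\alpha)\big)=-\frac{25}{343}\ne0 .
\]
The derivatives with respect to the parameters are as follows:
\[
\renewcommand{\arraystretch}{1.4}
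\begin{array}{c|cc|cc}
 &\alpha&\beta&f_1&f_2\\\hline
r_3\,\partial/\partial r_3&0&\beta-\alpha=\frac{-5+\ii}{7}&\frac17&1\\
r_1\,\partial/\partial r_1&\alpha(1-\alpha)=\frac{25}{98}&\alpha(1-\beta)=\frac{59-12\ii}{98}&-\frac6{49}&-\frac{289}{343}
\end{array}
\]
The last two columns have determinant $5/2401\ne0$. This proves (B), and Theorem~\ref{thm:ellipse} applies.

The proof of (A) did not use the equality of the impedances. Moreover, the equations $\psi=\psi_t=\psi_{tt}=0$ have a surjective differential in $(V,\mu)$. They therefore have a nearby solution for all nearby data, at which the remaining open conditions still hold.
\end{proof}

\subsection{Edge minors over a box}

We now drop the constraints \eqref{opf} and return to the sets convexified in \cite{KDS}. For a tree and a box $\mathcal D$ in the variables $x$, let
\[
\mathcal K(\mathcal D)=\{x\in\mathcal D:\ c_{ij}^2+s_{ij}^2=c_{ii}c_{jj}\ \text{ for all }(i,j)\in\mathcal L\}.
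\]
For a single line, the hull of this set is second-order cone representable \cite{KDS}.

\begin{thm}\label{thm:box}
Consider the ten-bus tree in which buses $1$ and $2$ are adjacent and carry five and three leaves, respectively. Every neighborhood of the flat profile $c=1$, $s=0$ contains a full-dimensional box $\mathcal D$ for which $\conv(\mathcal K(\mathcal D))$ is not SDr.
\end{thm}

\begin{proof}
Choose distinct small numbers $\sigma_k>0$, one for each leaf $k$. Let $\mathcal A_i$ be spanned by $1$, $v^2$ and the functions $\sqrt{v^2-\sigma_k^2}$ for the leaves at bus $i$. The square roots have distinct branch points, so the dimensions are $7$ and $5$. Take $I_1,I_2$ close to $1$ from Proposition~\ref{prop:coupled}.

Bound $c_{11}$ and $c_{22}$ by requiring $v_i\in I_i$. For a leaf $k$ at bus $i$, give $c_{kk}$ and $s_{ik}$ short ranges with upper ends $1$ and $\sigma_k$. Give $c_{ik}$ a short positive range that contains $\sqrt{v^2-\sigma_k^2}$ for all $v\in I_i$. Finally, give $c_{12}$ and $s_{12}$ short ranges that contain all products $v_1v_2$ and $0$, respectively.

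Let $S$ be the part of $\mathcal K(\mathcal D)$ where $c_{kk}=1$ and $s_{ik}=\sigma_k$ for every leaf. On $S$ we have $c_{ik}=\sqrt{v_i^2-\sigma_k^2}$, so $S$ satisfies (i)--(iii) of Proposition~\ref{prop:coupled}. Thus $\conv(S)$, which is an exposed face of $\conv(\mathcal K(\mathcal D))$, is not SDr.
\end{proof}

\subsection{General networks}

To cover the remaining large trees, we use feeders with fixed loads. Call a rooted tree a \emph{resistive feeder} if its lines are purely resistive, it has no shunts, and every bus other than the root has a real load and no generator. For positive real voltages $v_j$, its balance equations at the nonroot buses form a square system. The root voltage $v$ is a parameter of this system.

\begin{prop}\label{prop:feeder}
Every rooted tree with $m$ buses can be made into a resistive feeder with the following property. For $v$ near $1$, the balance equations have a positive analytic solution with nonsingular Jacobian and $dv_j/dv>0$. Along this solution, the $m+1$ functions $1$, $v^2$ and $v_jv_k$, for the lines $(j,k)$, are linearly independent.
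\end{prop}

\begin{proof}
The case $m=1$ is clear. Attach a new leaf $k$ to bus $j$, with load $P$ and line resistance $\kappa/P$. The new equation is $v_k(v_j-v_k)=\kappa$, and the additional power drawn from bus $j$ is $Pv_j/v_k$. These expressions remain meaningful at $P=0$. There the old equations are unchanged, and for small $\kappa>0$ we can take
\[
v_k=\tfrac12\Big(v_j+\sqrt{v_j^2-4\kappa}\Big).
\]
This function has a positive derivative in $v$. The Jacobian is block triangular, with new diagonal entry $v_j-2v_k\ne0$. The functions $v_j\sqrt{v_j^2-4\kappa}$ are linearly independent for distinct $\kappa$, so some small $\kappa$ puts $v_jv_k$ outside the old span. By the implicit function theorem, all these properties persist for small $P>0$.
\end{proof}

\begin{thm}\label{thm:all}
Suppose that a connected network has a cycle, or a bus of degree at least four, or at least eleven buses. Then there are data on this network for which $\conv(\F)$ is not SDr.
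\end{thm}

\begin{proof}
\emph{Case 1: there is a cycle.} Choose $i,j,k$ on it as in Theorem~\ref{thm:cycle}. Use voltage ranges $[0.9,1.1]$, take $|Y_{ij}|=10$ with limit $1$, and make the other limits large. Apply that theorem with $V_j^0=V_k^0=0.9$ and all other voltages equal to $1$.

\emph{Case 2: the network is a tree with a bus of degree at least four.} Put the data of Theorem~\ref{thm:star} on this hub and four of its neighbors. Give every other bus the range $[0.9,1.1]$ and make the remaining limits large. The sum of $|V_l-V_m|^2$ over the lines outside the star is linear in $x$ and nonnegative on $\F$. Where it vanishes, these lines carry no current. It therefore exposes a face of $\conv(\F)$ that is affinely isomorphic to the hull of the star.

\emph{Case 3: the network is a tree with $n\ge11$ buses and maximum degree at most three.} Removing a centroid leaves at most three components, each with at most $n/2$ buses. The largest has at least $(n-1)/3>3$ buses. So some line, say $(1,2)$, has at least six buses on the side of bus $1$ and at least four on the side of bus $2$.

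Make the two sides into feeders rooted at $1$ and $2$ by Proposition~\ref{prop:feeder}. Let $\mathcal A_1,\mathcal A_2$ be the spans of the functions listed there, which have dimensions at least $7$ and $5$. Place generators with large limits at the roots, and make all line limits large.

At any feasible point, \eqref{reactive} forces $s_{jk}=0$ on the feeder lines, as one sees by working inward from the leaves. Hence $c_{jk}=\pm v_jv_k$. In the same way, \eqref{real} expresses each $c_{jk}$ as an affine function of the diagonal variables. Now give the nonroot buses narrow voltage ranges around the solutions at $v=1$. For root voltages near $1$, all feeder variables $c_{jk}$ are then positive, and the solutions from Proposition~\ref{prop:feeder} are the only feasible ones. Finally, use the intervals $I_1,I_2$ of Proposition~\ref{prop:coupled} as the voltage ranges at the roots. Then $S=\F$ satisfies (i)--(iii).
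\end{proof}

The data in Case 3 may involve narrow voltage ranges and resistances of very different sizes. We make no claim that they are typical.

\section{Conclusion}\label{sec:concl}

We showed that three is the smallest number of buses for which the lifted convex hull of AC OPF can fail to be semidefinite representable. The failure occurs on an open set of three-bus instances, on a radial network with five buses, and, for suitable data, on all but finitely many connected networks. Methods that convexify small pieces of the problem and approximate their interaction, as in \cite{KDS}, therefore cannot in general be replaced by one exact SDP description.

Two questions remain. Theorem~\ref{thm:all} does not cover trees with three to ten buses and maximum degree at most three, of which the three-bus path is the smallest. Also, our triangle example needs a line limit, and we do not know whether the rank-one positive semidefinite Hermitian $3\times3$ matrices in a box always have an SDr hull.

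\appendix

\section{Proof of Theorem \ref{thm:ellipse}}\label{app:ellipse}

We need two standard tools. The first is the sum-of-squares form of the factorization theorem for lifts \cite{GPT,SchShadows,Fawzi}. We prove a version that gives bounded functions and covers all affine sections at once.

\begin{prop}\label{prop:sos}
Let $K$ be a nonempty compact SDr set. There is a bounded semialgebraic map $u:K\to\R^N$ with the following property. If $\Lambda$ is an affine subspace and $\ell$ is an affine function that is nonnegative on $K\cap\Lambda$, then $\ell(x)=\|Cu(x)\|^2$ on $K\cap\Lambda$ for some $N\times N$ matrix $C$.
\end{prop}

\begin{proof}
Any feasible linear matrix inequality can be made strictly feasible as follows: restrict it to the affine hull of its solution set, and delete the kernel at a relative interior point, which is common to all solutions.

Write $K=\pi(Q)$ with $Q=\{\zeta:A(\zeta)\succeq0\}$. Choose the order of $A$ as small as possible, and then the number of variables as small as possible. Then $Q$ is strictly feasible. It contains no line, since $\pi$ would be constant along that line and a variable could be dropped.

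Suppose that $Q$ has a recession direction $d\ne0$. Then $\pi$ is constant along $d$, and $A_d=A(d)-A(0)$ is positive semidefinite and nonzero. Let $\tilde A$ be the compression of $A$ to $\ker A_d$, and let $\tilde Q\supseteq Q$ be its solution set. If $\tilde A(\zeta)\succ0$, then $\zeta+\lambda d\in Q$ for large $\lambda$. Such points are dense in $\tilde Q$ and $K$ is closed, so $\pi(\tilde Q)=K$. This contradicts minimality. Hence $Q$ is compact.

Let $\zeta(x)$ be the point of least norm in $Q\cap\pi^{-1}(x)$. Let $u(x)$ consist of $1$ and the entries of $A(\zeta(x))^{1/2}$. This map is bounded and semialgebraic. Make the description of $Q\cap\pi^{-1}(\Lambda)$ strictly feasible and apply SDP duality. We obtain $Z\succeq0$ and $\lambda\ge0$ with $\ell(\pi(\zeta))=\langle Z,A(\zeta)\rangle+\lambda$ on this set. Therefore $\ell(x)=\|Z^{1/2}A(\zeta(x))^{1/2}\|_F^2+\lambda$ on $K\cap\Lambda$.
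\end{proof}

The second tool is Puiseux's theorem with parameters; see \cite{Pawlucki} for a more general form.

\begin{prop}\label{prop:puiseux}
Let $U\subseteq\R^{d-1}$ be nonempty, open and semialgebraic, and let $f:U\times(0,\eta)\to\R^N$ be bounded and semialgebraic. There are $w_0\in U$, an integer $k\ge1$, and maps $f_0,\dots,f_{k-1}$, real analytic on a full neighborhood of $(w_0,0)$, such that
\[
f(w,y)=\sum_{a=0}^{k-1}y^{a/k}f_a(w,y)
\]
at the points of this neighborhood with $y>0$.
\end{prop}

\begin{proof}
Each component of $f$ is a root of a polynomial with coefficients in $\R[w,y]$ and nonzero discriminant. Write the product of all the leading coefficients and discriminants as $y^mD(w,y)$, with $D(w,0)\not\equiv0$. The discontinuities of $f$ form a semialgebraic set of dimension less than $d$, whose frontier has dimension less than $d-1$. So we can choose $w_0$ such that $D(w_0,0)\ne0$ and $f$ is continuous for $(w,y)$ near $(w_0,0)$ with $y>0$.

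Over a small complex polydisc with $\{y=0\}$ removed, the roots of the polynomials form finite unbranched coverings. These become trivial after a substitution $y=\sigma^k$. By continuity, each component of $f(w,\sigma^k)$ agrees with one holomorphic root. This root is bounded after multiplication by $\sigma^{km}$, so it has at most a pole along $\sigma=0$. Boundedness for real $w$ and $\sigma>0$ excludes the pole. Grouping the powers of $\sigma$ modulo $k$ gives the formula.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ellipse}]
Suppose that $K=\conv(S)$ is SDr, and take $u$ from Proposition~\ref{prop:sos}.

\emph{Step 1: a generic boundary point.} By the implicit function theorem, (B) holds at every point of $\{y=0\}$ near $\omega_0$, for a suitable $\mu$ near $\mu_0$. Use $y$ as one of the local Nash coordinates on $M$, and apply Proposition~\ref{prop:puiseux} to $u\circ\Phi$. After moving $(\omega_0,\mu_0)$, we may assume that
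\begin{equation}\label{expansion}
u(\Phi(\omega))=\sum_{a=0}^{k-1}y(\omega)^{a/k}u_a(\omega)
\end{equation}
for $\omega$ near $\omega_0$ with $y(\omega)>0$. Here the $u_a$ are analytic on a full neighborhood of $\omega_0$. Reversing $t$ if necessary, we also assume $\psi_{ttt}>0$.

\emph{Step 2: the curves.} Let $\omega_\eps$ be an analytic path through $\omega_0$ along which $y$ has a negative derivative. Fix $\tau>0$ so small that the following holds for $|t|\le\tau$ and $(\eps,\mu)$ near $(0,\mu_0)$. The point $\gamma(\omega_\eps,\mu,t)$ lies in the domain of the $u_a$, and $\psi(\omega_\eps,\mu,t)$ has a positive third derivative in $t$ and a negative derivative in $\eps$.

In particular $\psi(\omega_0,\mu_0,\tau)>0$. By (B), we can fix $\mu$ near $\mu_0$ such that $\psi_t=0$ and $\psi_{tt}<0$ at $(\omega_0,\mu,0)$, while $\psi(\omega_0,\mu,\tau)>0$. Write
\[
y_\eps(t)=\psi(\omega_\eps,\mu,t),\qquad x_\eps(t)=\Phi(\gamma(\omega_\eps,\mu,t)),
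\]
and let $E_\eps$ be the ellipse that contains $x_\eps$. We have $y_0(t)=t^2\rho(t)$, where $\rho(t)=\int_0^1(1-s)y_0''(st)\,ds$ satisfies $\rho'>0$ and $\rho(0)<0<\rho(\tau)$. Hence $y_0$ has a simple zero $\delta\in(0,\tau)$, is nonpositive on $[-\tau,\delta]$, and is positive on $(\delta,\tau]$.

Fix a nondegenerate compact interval $I\subset(\delta,\tau)$. For small $\eps\ge0$, the function $y_\eps$ has a simple zero $\delta_\eps$ near $\delta$ and is positive on $(\delta_\eps,\tau]\supset I$. Moreover,
\begin{equation}\label{gap}
y_\eps<0\ \text{ on }[-\delta,\delta]\ \text{ for small }\eps>0,\qquad\text{and}\qquad \lim_{\eps\to0}y_\eps(0)=0 .
\end{equation}
We will use the following independence property, valid for small $\eps\ge0$:
\begin{itemize}
\item[($*$)] If $h_0,\dots,h_{k-1}$ are analytic on $(-\tau,\tau)$ and $\sum_ay_\eps^{a/k}h_a=0$ on $I$, then all $h_a$ vanish identically.
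\end{itemize}
Indeed, the identity extends analytically to $(\delta_\eps,\tau)$. Its nonzero terms would have orders at $\delta_\eps$ that are distinct modulo $1$, so they could not cancel.

\emph{Step 3: the chords.} Let $\ell_\eps$ be the affine function on $\aff(E_\eps)$ that vanishes at $x_\eps(\pm\delta)$ and equals $-1$ at $x_\eps(0)$. Three distinct points of an ellipse are affinely independent, and this includes the case $\eps=0$. Hence the analytic functions $L_\eps(t)=\ell_\eps(x_\eps(t))$ are uniformly bounded on $I$.

The part of $E_\eps$ where $\ell_\eps\le0$ is the arc $x_\eps([-\delta,\delta])$. By \eqref{gap}, this arc misses $S$ when $\eps>0$. Condition (A) then shows that $\ell_\eps\ge0$ on $K\cap\aff(E_\eps)$. By Proposition~\ref{prop:sos},
\begin{equation}\label{certificate}
L_\eps(t)=\|C_\eps u(x_\eps(t))\|^2\qquad\text{for }t\in I\text{ and small }\eps>0 .
\end{equation}

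\emph{Step 4: the certificates stay bounded.} For $j=1,\dots,N$, let $H_j(\eps,t)\in\R^k$ list the $j$th components of $u_0,\dots,u_{k-1}$ at $\gamma(\omega_\eps,\mu,t)$. These maps are analytic in $(\eps,t)$. We first replace them by analytic maps $H_1,\dots,H_r$ such that the span of the $H_j(\eps,\cdot)$ is unchanged for small $\eps>0$, and the $H_j(0,\cdot)$ are linearly independent.

To do so, consider square matrices obtained by evaluating some of the $H_j(\eps,\cdot)$ at fixed coordinates and fixed values of $t$. Choose one of largest order $r$ whose determinant $\Delta(\eps)$ is not identically zero. The $r$ maps involved span the others for small $\eps\ne0$, and we keep only these. If they are dependent at $\eps=0$, then after relabeling $\sum_j\lambda_jH_j(0,\cdot)=0$ with $\lambda_1=1$. Replace $H_1$ by the analytic map $\eps^{-1}\sum_j\lambda_jH_j$. This lowers the order of vanishing of $\Delta$ at $0$ by one, so the process terminates.

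Put $g_j(\eps,t)=\sum_ay_\eps(t)^{a/k}H_{j,a}(\eps,t)$ for $t\in I$. By \eqref{expansion}, there are matrices $\tilde C_\eps$ such that $C_\eps u(x_\eps(t))=\tilde C_\eps\,g(\eps,t)$ on $I$. The functions $g_j(\eps,\cdot)$ converge uniformly on $I$ to the $g_j(0,\cdot)$, which are linearly independent by ($*$). Since $L_\eps$ is uniformly bounded on $I$, \eqref{certificate} shows that $\tilde C_\eps$ is bounded as $\eps\to0$. Hence
\begin{equation}\label{bounded}
L_\eps=\Big\|\sum_{a=0}^{k-1}y_\eps^{a/k}h_a^\eps\Big\|^2\quad\text{on }I,
\end{equation}
where the vectors $h_a^\eps=\tilde C_\eps\,(H_{j,a}(\eps,\cdot))_{j=1}^r$ are real analytic on $(-\tau,\tau)$ and the values $h_a^\eps(0)$ are bounded.

\emph{Step 5: continuation to the lost point.} Expand \eqref{bounded} and reduce the exponents modulo $1$. By ($*$), we may compare the terms with integer exponent. This gives
\[
L_\eps=\|h_0^\eps\|^2+y_\eps\sum_{a=1}^{k-1}\langle h_a^\eps,h_{k-a}^\eps\rangle
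\qquad\text{on all of }(-\tau,\tau).
\]
At $t=0$, the left side equals $-1$. The first term on the right is nonnegative, and the second tends to zero by \eqref{gap}. This is a contradiction.
\end{proof}

\section{Proof of Proposition \ref{prop:coupled}}\label{app:coupled}

We start with the polynomial that will appear in a scaling limit.

\begin{prop}\label{prop:poly}
For sufficiently large $\lambda$, the polynomial
\[
P(\xi,\eta)=\lambda\big[\xi^2(\xi-1)^2(\xi-2)^2+\eta^2(\eta+1)^2\big]-\xi\eta+0.01
\]
satisfies $P\ge b(\xi^6+\eta^4)$ for some $b>0$, and is not a sum of squares of polynomials.
\end{prop}

\begin{proof}
On the closed set $\{\xi\eta\ge0.005\}$, the bracket is positive, and its ratio to $\xi\eta$ tends to infinity at infinity. So for large $\lambda$ we have $P\ge0.005$ everywhere. Since $P/(\xi^6+\eta^4)\to\lambda$ at infinity, the first claim follows.

Suppose that $P=\|h\|^2$ for a polynomial vector $h$. Give $\xi$ and $\eta$ the weights $2$ and $3$. Then $h$ has weighted degree at most $6$, so it involves only $1,\xi,\xi^2,\xi^3,\eta,\xi\eta,\eta^2$. Hence $h(\xi,-1)-h(\xi,0)$ is affine in $\xi$, and
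\[
2h(1,-1)=h(2,-1)+h(0,-1)-h(0,0)+2h(1,0)-h(2,0).
\]
Taking norms gives $2\sqrt{1.01}\le\sqrt{2.01}+0.5$, which is false.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:coupled}]
Choose seven independent functions in $\mathcal A_1$ and five in $\mathcal A_2$. Their Wronskians are not identically zero, so they have no zeros on suitable compact intervals $I_1,I_2$ near $1$. For $(v_1^0,v_2^0)\in I_1\times I_2$ and $0<\eps\le1$, put $d_i=v_i-v_i^0$ and write
\[
\eps^{12}P(d_1/\eps^2,\,d_2/\eps^3)=\pi_1(v_1)+\pi_2(v_2)-\eps^7v_1v_2 .
\]
The polynomials $\pi_1,\pi_2$ have degrees $6$ and $4$, and their coefficients are bounded uniformly in $v^0$ and $\eps$. Matching Taylor coefficients at $v_i^0$ gives $f_i\in\mathcal A_i$ with
\[
|f_1-\pi_1|\le b'|d_1|^7\ \text{ on }I_1,\qquad |f_2-\pi_2|\le b'|d_2|^5\ \text{ on }I_2,
\]
where $b'$ does not depend on $v^0$ or $\eps$. Shrink $I_1,I_2$ to length at most $b/b'$. These are the required intervals.

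Let $S$ satisfy (i)--(iii). By (i), (ii) and Proposition~\ref{prop:poly}, the function
\[
\ell_\eps=f_1(v_1)+f_2(v_2)-\eps^7c_{12}
\]
is affine and nonnegative on $S$. By (iii), there is a semialgebraic map $\Phi:I_1\times I_2\to S$ that selects a point with the given magnitudes and with $c_{12}=v_1v_2$. The error bounds imply that, locally uniformly in $(\xi,\eta)$,
\begin{equation}\label{limit}
\eps^{-12}\,\ell_\eps\big(\Phi(v_1^0+\eps^2\xi,\ v_2^0+\eps^3\eta)\big)\longrightarrow P(\xi,\eta).
\end{equation}

Suppose that $\conv(S)$ is SDr, and take $u$ from Proposition~\ref{prop:sos}. Choose $v^0$ to be an interior point near which the semialgebraic map $u\circ\Phi$ is analytic. Filter the span of the germs of its components by weighted order of vanishing, with weights $2$ and $3$. A basis $g_1,\dots,g_r$ adapted to this filtration has linearly independent lowest-order forms $m_1,\dots,m_r$. If $e_j$ is the weighted degree of $m_j$, then
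\[
g_j^\eps(\xi,\eta):=\eps^{-e_j}g_j(v_1^0+\eps^2\xi,\ v_2^0+\eps^3\eta)\longrightarrow m_j(\xi,\eta)
\]
locally uniformly. By Proposition~\ref{prop:sos}, for small $\eps$ the left side of \eqref{limit} equals $\|C_\eps g^\eps\|^2$ on the unit square, for some matrix $C_\eps$. The independence of the $m_j$ keeps $C_\eps$ bounded. A convergent subsequence gives $P=\|Cm\|^2$, which contradicts Proposition~\ref{prop:poly}.
\end{proof}

\end{document}
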